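# A symmetric SOR method for nonlinear augmented systems and its optimal convergence factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved symmetric SOR (ISSOR) method is extended to augmented systems whose leading block is the gradient of a smooth strongly convex function and whose zero block is replaced by a maximal monotone operator. The off-diagonal block has full column rank, and spectral bounds are assumed known. The convergence interval and the convergence factor of the linear method are retained, and the optimum relaxation parameter is found for every positive spectral interval. With $\kappa_A$ and $\kappa_B$ the condition numbers of the two blocks, the best factor is $r_0=(\sqrt{\kappa_A\kappa_B}-1)/(\sqrt{\kappa_A\kappa_B}+1)$. It is reached without solving any equation in the leading block if that block is linear or if $\kappa_A,\kappa_B\ge4$. For $\kappa_A\ge4$, the optimal worst-case factor of linear-span methods with one gradient and one product with $B^T$ per step is exactly $\max\{r_0,1-\kappa_A^{-1/2}\}$.

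2020 *Mathematics Subject Classification.* 65F10, 65K15, 90C25.

*Key words and phrases.* Augmented system, symmetric SOR, monotone operator, optimum parameter, lower bound.

## 1. Introduction

We study the nonlinear augmented system

$$F(x)+By=b,\qquad B^Tx-q\in N(y), \tag{1.1}$$

where $B\in\mathbb R^{m\times n}$, $F=\nabla f$, and $N$ is a maximal monotone operator on $\mathbb R^n$. We are given symmetric positive definite matrices $P,Q$ and constants $0<a_1\le a_2$, $0<\beta_1\le\beta_2$ such that

$$f(x)-\tfrac{a_1}2x^TPx\ \text{ and }\ \tfrac{a_2}2x^TPx-f(x)\ \text{ are convex},\qquad \beta_1Q\preceq B^TP^{-1}B\preceq\beta_2Q. \tag{1.2}$$

Put

$$\mu_0=\frac{\beta_1}{a_2},\quad \rho=\frac{\beta_2}{a_1},\quad \kappa_A=\frac{a_2}{a_1},\quad \kappa_B=\frac{\beta_2}{\beta_1},\quad \kappa=\frac{\rho}{\mu_0}=\kappa_A\kappa_B,\quad r_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

We assume $\kappa>1$, which can always be arranged by widening the bounds. The map $y\mapsto q-B^TF^{-1}(b-By)$ is strongly monotone and Lipschitz continuous, so (1.1) has exactly one solution $(x^*,y^*)$. We write $w^*=B^Tx^*-q$.

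The classical augmented system is the case $F(x)=Ax$, $N=0$. Taking $P=A$ and $a_1=a_2=1$, we may then let $\mu_0$ and $\rho$ be the extreme eigenvalues of $Q^{-1}B^TA^{-1}B$. A positive semidefinite matrix $N$ gives a stabilized system. The normal cone of $\mathbb R^n_+$ gives the minimization of $f(x)-b^Tx$ subject to $B^Tx\le q$.

For the classical system, Golub, Wu and Yuan [6] introduced SOR-like methods. Salkuyeh, Shamsi and Sadeghi [17] proposed the ISSOR method, proved convergence for $0<\omega<2/(1+2\sqrt\rho)$, and found the optimum $\omega$ when $\mu_0\ge\frac12$. The generalized SOR method of Bai, Parlett and Wang [1] has the optimal factor $r_0$, and later variants with more parameters [12, 20] do not go below it. All these methods solve with $A$ exactly. Inexact solves are treated in [2, 21], and nonlinear Uzawa and SOR methods in [3, 8].

For nonlinear $F$ and $N=0$, Salim et al. [16] showed that the number of products with $B$ and $B^T$ needed for accuracy $\varepsilon$ has order $\sqrt\kappa\log(1/\varepsilon)$. Related primal–dual methods, some allowing nonsmooth terms, are analyzed in [4, 9, 15]. To our knowledge, these works leave the optimal factor undetermined. When $N$ is a subdifferential, the proximal triple momentum method of Upadhyaya et al. [18] can be applied to the dual problem. It has the factor $1-\kappa^{-1/2}$, which is optimal for a black-box dual function, and it evaluates $F^{-1}$ at every step.

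We show that the convergence theory of [17] holds for the whole class (1.1)–(1.2) once the iteration is suitably corrected. The best factor is then $r_0$, which for large $\kappa$ halves the asymptotic iteration count of [18]. In general, each step solves one strongly convex subproblem in $x$. One evaluation of $F$ suffices instead if $F$ is affine or if $\kappa_A,\kappa_B\ge4$. Matching lower bounds are proved for linear-span methods.

Several ingredients come from earlier work. The correction terms are reflections of Peaceman–Rachford type [11]. Case (A) of Lemma 1 is a form of the weighted off-by-one inequality [10] that underlies the triple momentum method [19]. Completing an operator to an isometry, as in Lemma 2, was used for primal–dual methods in [14].

Section 2 defines the method and proves its convergence. Section 3 gives the optimum parameters and the lower bounds. Two examples follow in Section 4, and Section 5 concludes.

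## 2. The nonlinear SSOR method

For $0<\omega<2$ let

$$c=\frac{2-3\omega}{2+\omega},\qquad \tau=\frac{4\omega}{2-\omega},\qquad \alpha=(1-c)\tau=\frac{16\omega^2}{4-\omega^2}.$$

By [17, Theorem 1], an eigenvalue $\mu$ of $Q^{-1}B^TA^{-1}B$ contributes to the spectrum of the ISSOR iteration matrix the roots of

$$\lambda^2-(1+c-\alpha\mu)\lambda+c=0. \tag{2.1}$$

Let $r(\omega)$ be the largest modulus of a root of (2.1) as $\mu$ ranges over $[\mu_0,\rho]$. For fixed $c$, the larger modulus is a nondecreasing function of $|1+c-\alpha\mu|$, so the maximum is attained at an endpoint. In the classical case, $r(\omega)$ is the spectral radius of the ISSOR method. We have $r(\omega)<1$ exactly when $|c|<1$ and $\alpha\rho<2(1+c)$, that is, when

$$0<\omega<\frac2{1+2\sqrt\rho}. \tag{2.2}$$

Fix such an $\omega$ and a number $r\in[r(\omega),1)$. Since $\mu_0<\rho$, we have $r>0$. The roots of (2.1) satisfy $|\lambda_1\lambda_2|\le r^2$ and $(r\pm\lambda_1)(r\pm\lambda_2)\ge0$. Hence

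$$|c|\le r^2,\qquad |1+c-\alpha\mu|\le\ell:=r+c/r\quad(\mu_0\le\mu\le\rho). \tag{2.3}$$

In particular $\ell>0$. We set $d=\alpha/(1-r^2)$.

The ISSOR method uses the vector $A^{-1}(b-By^k)$, for which we need a substitute $\hat x^k$. If $a_1=a_2$, then $F(z)=a_1Pz+F(0)$ and we take $\hat x^k=F^{-1}(b-By^k)$. If $a_1<a_2$, we split $F$ into the monotone maps

$$\phi(z)=\frac{a_1\,(a_2Pz-F(z))}{a_2-a_1},\qquad \psi(z)=\frac{a_2\,(F(z)-a_1Pz)}{a_2-a_1}.$$

They satisfy $\phi+\psi=F$ and $\phi(z)/a_1+\psi(z)/a_2=Pz$. We call a pair $(t_1,t_2)$ *admissible* if one of the following holds:

- **(A)** $t_1t_2=0$ and $0\le t_1,t_2\le r^2$;
- **(B)** $F$ is affine, $t_2=-t_1$ and $|t_1|\le r$.

The pair $(0,0)$ is always admissible. We generate auxiliary points $z^k$, beginning with $z^{-2}=z^{-1}=x^0$, and write

$$\phi^k=\frac{\phi(z^k)-t_1\phi(z^{k-1})}{1-t_1},\qquad \psi^k=\frac{\psi(z^k)-t_2\psi(z^{k-1})}{1-t_2}.$$

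Given $y^k$, we determine $z^k$ from

$$\frac{\phi^k-r\phi^{k-1}}{1-r}+\frac{\psi^k+r\psi^{k-1}}{1+r}=b-By^k, \tag{2.4}$$

and then $\hat x^k$ from

$$P\hat x^k=\frac{b-By^k}{a_2}+\delta\,\frac{\phi^k-r\phi^{k-1}}{1-r},\qquad \delta=\frac1{a_1}-\frac1{a_2}. \tag{2.5}$$

The unknown $z^k$ enters (2.4) through $\theta_1\phi+\theta_2\psi$, where

$$\theta_1=\frac1{(1-r)(1-t_1)},\qquad \theta_2=\frac1{(1+r)(1-t_2)}.$$

This map remains monotone after subtracting $\min\{\theta_1a_1,\theta_2a_2\}P$. It is therefore the gradient of a strongly convex function, and (2.4) is uniquely solvable.

**Algorithm 1: The nonlinear SSOR method**

1. Choose $x^0,y^0,w^0$, set $s^0=(\tau-d)w^0$, and compute $\hat x^0$.
2. For $k=0,1,2,\dots$:

   (a) Set $x^{k+1/2}=\frac{2-\omega}{2+\omega}x^k+\frac{2\omega}{2+\omega}\hat x^k$.

   (b) Find $y^{k+1}$ and $w^{k+1}\in N(y^{k+1})$ with
   $$Qy^{k+1}+dw^{k+1}=Qy^k+\tau(B^Tx^{k+1/2}-q)-s^k.$$

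   (c) Set $s^{k+1}=c(s^k+dw^{k+1})-r^2dw^k$.

   (d) Compute $\hat x^{k+1}$ and set $x^{k+1}=\frac{2-3\omega}{2-\omega}x^{k+1/2}+\frac{2\omega}{2-\omega}\hat x^{k+1}$.

Step (b) is a resolvent of $N$ in the metric $Q$ and is uniquely solvable by maximality. For inequality constraints and diagonal $Q$, it is a componentwise truncation. In the classical case with $P=A$ and $w^0=0$, all $w^k$ and $s^k$ vanish, and Algorithm 1 is the ISSOR method.

Steps (a) and (d) give

$$x^{k+1/2}=cx^{k-1/2}+(1-c)\hat x^k\qquad(k\ge1). \tag{2.6}$$

Subtract $c$ times step (b) at index $k-1$ from step (b) at index $k$. By (c) and (2.6),

$$Q\big(y^{k+1}-(1+c)y^k+cy^{k-1}\big)+d(w^{k+1}-r^2w^{k-1})=\alpha(B^T\hat x^k-q)\qquad(k\ge1). \tag{2.7}$$

We measure the error by $e_k=\|x^k-x^*\|_P+\|y^k-y^*\|_Q$. The letter $K$ denotes constants depending only on $a_1,a_2,\beta_1,\beta_2,\omega,r,t_1,t_2$. They do not depend on the dimensions or on the particular $F$, $B$ and $N$.

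**Lemma 1.** *Let $P=I$ and $a_1<a_2$, and let $(t_1,t_2)$ be admissible. There are numbers $W_k$ with $0\le W_k\le K\|z^k-x^*\|^2$ such that*

$$\langle\phi^k-\phi(x^*),\ \psi^k-\psi(x^*)\rangle\ge W_k-r^2W_{k-1}.$$

*Proof.* Write $\xi_k=\phi(z^k)-\phi(x^*)$ and $\sigma_k=\psi(z^k)-\psi(x^*)$. The left side equals

$$\frac{\langle\xi_k-t_1\xi_{k-1},\ \sigma_k-t_2\sigma_{k-1}\rangle}{(1-t_1)(1-t_2)}.$$

Also $0\le\langle\xi_k,\sigma_k\rangle\le K\|z^k-x^*\|^2$; the first inequality is verified below in each case.

In case (B), $\xi_k$ and $\sigma_k$ are obtained from $z^k-x^*$ by two commuting positive semidefinite matrices. Thus $\langle\xi_k,\sigma_k\rangle\ge0$ and $\langle\xi_k,\sigma_{k-1}\rangle=\langle\xi_{k-1},\sigma_k\rangle$. The mixed terms cancel, and we take $W_k=\langle\xi_k,\sigma_k\rangle/(1-t_1^2)$.

In case (A), let $f_0(z)=f(z)-\frac{a_1}2\|z\|^2$ and $L=a_2-a_1$. This function is convex with an $L$-Lipschitz gradient, so [13, Theorem 2.1.5] gives

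$$f_0(z')\ge f_0(z)+\langle\nabla f_0(z),z'-z\rangle+\tfrac1{2L}\|\nabla f_0(z')-\nabla f_0(z)\|^2 .$$

We have $\nabla f_0=L\psi/a_2$ and $z-\nabla f_0(z)/L=\phi(z)/a_1$. In terms of $U=\frac{a_1a_2}L\big(f_0-\frac1{2L}\|\nabla f_0\|^2\big)$, the inequality becomes

$$U(z')-U(z)\ge\langle\psi(z),\phi(z')-\phi(z)\rangle. \tag{2.8}$$

Put $D_k=U(z^k)-U(x^*)-\langle\psi(x^*),\xi_k\rangle$ and $D_k'=\langle\xi_k,\sigma_k\rangle-D_k$. Applying (2.8) to $z^k$ and $x^*$ in both orders shows that $D_k,D_k'\ge0$. Applying it to $z^k$ and $z^{k-1}$ in both orders gives

$$\langle\sigma_k,\xi_k-\xi_{k-1}\rangle\ge D_k-D_{k-1},\qquad \langle\xi_k,\sigma_k-\sigma_{k-1}\rangle\ge D_k'-D_{k-1}'.$$

Hence, for $0\le t\le1$,

$$\langle\sigma_k,\xi_k-t\xi_{k-1}\rangle\ge D_k-tD_{k-1},\qquad \langle\xi_k,\sigma_k-t\sigma_{k-1}\rangle\ge D_k'-tD_{k-1}'.$$

Take $W_k=D_k/(1-t_1)$ if $t_2=0$, and $W_k=D_k'/(1-t_2)$ otherwise. The claim follows from $t_1,t_2\le r^2$. □

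The next lemma is the energy estimate behind the method.

**Lemma 2.** *Let $\Pi_0,\Pi_1$ be symmetric positive semidefinite matrices with $\Pi_0+\Pi_1+C^TC=I$. Suppose that vectors $v_k,u_k,\chi_k,\zeta_k$ and numbers $V_k\ge0$, defined for $k\ge0$, satisfy for all $k\ge1$*

$$v_{k+1}+u_{k+1}=(2I-4\Pi_0)v_k-(v_{k-1}-u_{k-1})+2C^T(\chi_k-\chi_{k-1}), \tag{2.9}$$

$$\chi_k+\zeta_k=\chi_{k-1}-\zeta_{k-1}-2Cv_k, \tag{2.10}$$

$$\langle v_k,u_k\rangle\ge0,\qquad \langle\chi_k,\zeta_k\rangle\ge V_k-V_{k-1}. \tag{2.11}$$

*Then $\|v_k\|+\|\chi_k\|\le K_0(k+1)\Theta$, where $K_0$ is an absolute constant and*

$$\Theta=\|v_0\|+\|u_0\|+\|v_1\|+\|u_1\|+\|\chi_0\|+\|\zeta_0\|+\sqrt{V_0}.$$

*Proof.* Let $p_k=\chi_k-\zeta_k$ for $k\ge0$, and let $p_{-1}=\chi_0+\zeta_0+2Cv_0$. Then

$$2\chi_k=p_k+p_{k-1}-2Cv_k\qquad(k\ge0). \tag{2.12}$$

Starting from $g_{-1}=h_{-1}=0$, define for $k\ge0$

$$g_k=g_{k-1}-2v_k,\qquad h_k=2v_k-h_{k-1}.$$

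Put $G_k=C^Tp_k+\Pi_0g_k+\Pi_1h_k$ and $\varepsilon_k=v_k+u_k-G_{k-1}$. For $k\ge1$ we have

$$\begin{aligned}
p_k-p_{k-2}&=2(\chi_k-\chi_{k-1})+2C(v_k-v_{k-1}),\\
g_k-g_{k-2}&=-2(v_k+v_{k-1}),\\
h_k-h_{k-2}&=2(v_k-v_{k-1}).
\end{aligned}$$

Together with (2.9), these identities yield

$$\varepsilon_{k+1}-\varepsilon_{k-1}=2(I-\Pi_0-\Pi_1-C^TC)(v_k-v_{k-1})=0.$$

Therefore $\|\varepsilon_k\|\le\bar\varepsilon:=\max\{\|\varepsilon_0\|,\|\varepsilon_1\|\}$ for all $k$.

Now define

$$E_k=\|p_k\|^2+\langle\Pi_0g_k,g_k\rangle+\langle\Pi_1h_k,h_k\rangle+4V_k .$$

The matrix $(C^T\ \ \Pi_0^{1/2}\ \ \Pi_1^{1/2})$ has orthonormal rows, so $\|G_k\|\le\sqrt{E_k}$. By (2.11), for $k\ge1$,

$$\|v_k\|\le\|v_k+u_k\|\le\sqrt{E_{k-1}}+\bar\varepsilon. \tag{2.13}$$

By (2.10), $\|p_k\|^2=\|p_{k-1}-2Cv_k\|^2-4\langle\chi_k,\zeta_k\rangle$. Expanding the three quadratic terms of $E_k$ and using (2.11) and (2.13), we obtain

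$$\begin{aligned}
E_k&\le E_{k-1}-4\langle v_k,G_{k-1}\rangle+4\|v_k\|^2\\
&=E_{k-1}-4\langle v_k,u_k\rangle+4\langle v_k,\varepsilon_k\rangle\\
&\le\big(\sqrt{E_{k-1}}+2\bar\varepsilon\big)^2 .
\end{aligned}$$

Thus $\sqrt{E_k}\le\sqrt{E_0}+2k\bar\varepsilon$. Since $C,\Pi_0,\Pi_1$ have norm at most one, $\sqrt{E_0}$ and $\bar\varepsilon$ are bounded by absolute multiples of $\Theta$. Now apply (2.13) and (2.12). □

**Theorem 1.** *Assume (1.2), and let $N$ be maximal monotone. Let $\omega$ satisfy (2.2), let $r(\omega)\le r<1$, and let $(t_1,t_2)$ be admissible. Then, from every starting point, Algorithm 1 satisfies*

$$e_k\le K(k+1)\,r^k\big(e_0+\|w^0-w^*\|_{Q^{-1}}\big). \tag{2.14}$$

*In particular, the choice $w^0=B^Tx^0-q$ gives $e_k\le K(k+1)r^ke_0$. The factor $r$ in (2.14) cannot be replaced by a number below $r(\omega)$.*

*Proof.* The substitutions $x\mapsto P^{1/2}x$ and $y\mapsto Q^{1/2}y$ reduce the proof to $P=Q=I$. The constant sequences

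$$x^k=\hat x^k=z^k=x^*,\qquad y^k=y^*,\qquad w^k=w^*,\qquad s^k=(\tau-d)w^*$$

satisfy all the recurrences. Let $\Delta$ denote the deviation from these constant sequences. Put

$$\gamma=\sqrt{\frac{\alpha\delta}{2\ell}},\qquad C=\gamma B,$$

$$\Pi_0=\frac1{2\ell}\Big[(\ell-1-c)I+\frac{\alpha}{a_2}B^TB\Big],\qquad \Pi_1=\frac1{2\ell}\Big[(\ell+1+c)I-\frac{\alpha}{a_1}B^TB\Big].$$

Then $\Pi_0+\Pi_1+C^TC=I$. Both matrices are positive semidefinite, by (2.3) at $\mu=\mu_0$ and $\mu=\rho$ respectively. Define

$$v_k=r^{-k}\Delta y^k,\qquad u_k=\frac{2r^2d\,r^{-k}\Delta w^k+(r^2-c)v_k}{r^2+c},$$

$$\chi_k=\frac{2\gamma\,r^{-k}}{1-r}\Delta\phi^k,\qquad \zeta_k=\frac{2\gamma\,r^{-k}}{1+r}\Delta\psi^k,\qquad V_k=\frac{4\gamma^2r^{-2k}}{1-r^2}W_k .$$

If $a_1=a_2$, then $\delta=\gamma=0$, and we take $\chi_k,\zeta_k,V_k$ to be zero and omit the terms containing $\phi^k$.

Inserting (2.5) in (2.7) gives

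$$\begin{aligned}
\Delta y^{k+1}+d\Delta w^{k+1}={}&\Big[(1+c)I-\frac{\alpha}{a_2}B^TB\Big]\Delta y^k-c\Delta y^{k-1}+r^2d\Delta w^{k-1}\\
&+\frac{\alpha\delta}{1-r}B^T(\Delta\phi^k-r\Delta\phi^{k-1}).
\end{aligned}$$

Multiplication by $2r^{-k}/\ell$ turns this into (2.9). Multiplication of the error form of (2.4) by $2\gamma r^{-k}$ gives (2.10). The first inequality in (2.11) follows from the monotonicity of $N$ and from $c\le r^2$. The second is Lemma 1.

We next bound $\Theta$. Let $\bar e=e_0+\|\Delta w^0\|$. Equation (2.4) is strongly monotone in $z^0$, and $\phi,\psi$ are Lipschitz continuous, so $\|\Delta z^0\|\le K\bar e$. The same bound follows for $\chi_0$, $\zeta_0$, $\sqrt{V_0}$ and $\Delta\hat x^0$. Steps (a) and (b) give $\|\Delta y^1+d\Delta w^1\|\le K\bar e$. Since $\langle\Delta y^1,\Delta w^1\rangle\ge0$, each summand obeys this bound. Hence $\Theta\le K\bar e$.

Lemma 2 and (2.5) now yield

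$$\|\Delta y^k\|+\|\Delta\hat x^k\|\le K(k+1)r^k\bar e .$$

Because $|c|\le r^2<r$, recurrence (2.6) transfers this estimate to $\Delta x^{k+1/2}$. Step (d) then transfers it to $\Delta x^{k+1}$, which proves (2.14).

For the last assertion, take $m=n=1$, $P=Q=1$, $N=0$ and $w^0=0$. Choose either $F(z)=a_2z$ and $B^2=\beta_1$, or $F(z)=a_1z$ and $B^2=\beta_2$. If $a_1<a_2$, one of $\phi,\psi$ vanishes, so in all cases $\hat x^k=F^{-1}(b-By^k)$. Algorithm 1 is then the ISSOR method with $\mu=\mu_0$ or $\mu=\rho$, and one of these has spectral radius $r(\omega)$. □

The parameters $t_1,t_2$ do not affect the factor. They can therefore be used to remove $F$ from the equation for $z^k$. If $\theta_1a_1=\theta_2a_2$, then $\theta_1\phi+\theta_2\psi=\theta_1a_1P$, and we call the method *explicit*. An iteration then costs one evaluation of $F$, two solves with $P$, one product with each of $B$ and $B^T$, and one resolvent of $N$. We also call the method explicit when $a_1=a_2$.

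**Theorem 2.** *Let $\omega$ and $r$ be as in Theorem 1, let $a_1<a_2$, and put $\eta=\kappa_A(1-r)/(1+r)$. Algorithm 1 is explicit and satisfies (2.14) in each of the following cases:*

1. *$F$ is affine and $t_1=-t_2=(\eta-1)/(\eta+1)$;*
2. *$(1+r)^2\le\kappa_A\le(1-r)^{-2}$, $t_1=\max\{0,1-1/\eta\}$ and $t_2=\max\{0,1-\eta\}$.*

*Proof.* The condition $\theta_1a_1=\theta_2a_2$ reads $(1-t_2)/(1-t_1)=\eta$, and both choices satisfy it. It remains to check admissibility.

By (2.3), $\alpha\mu_0\ge(1-r)(1-c/r)>0$ and $\alpha\rho\le(1+r)(1+c/r)$. Since $c\le r^2$,

$$\kappa\le\frac{1+r}{1-r}\cdot\frac{r+c}{r-c}\le\Big(\frac{1+r}{1-r}\Big)^2. \tag{2.15}$$

As $1<\kappa_A\le\kappa$, it follows that $\frac{1-r}{1+r}\le\eta\le\frac{1+r}{1-r}$. In the first case this says $|t_1|\le r$. In the second case the hypothesis is equivalent to $1-r^2\le\eta\le(1-r^2)^{-1}$, which says $t_1,t_2\le r^2$. □

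## 3. Optimum parameters and lower bounds

We first minimize $r(\omega)$. For $\mu>\frac14$ put

$$\omega_\mu=\frac{2\sqrt{4\mu-1}}{4\mu+\sqrt{4\mu-1}},\qquad R_\mu=\sqrt{\frac{2\mu-\sqrt{4\mu-1}}{2\mu+\sqrt{4\mu-1}}}.$$

The pair $(\omega_\rho,R_\rho)$ was obtained in [17] under the hypothesis $\mu_0\ge\frac12$. The next theorem covers every $\mu_0>0$.

**Theorem 3.** *Let $0<\mu_0<\rho$, and let $\omega$ range over (2.2).*

1. *If $1/\mu_0+1/\rho\le4$, the minimum of $r(\omega)$ is $R_\rho$, attained at $\omega_\rho$.*

2. *If $1/\mu_0+1/\rho>4$, put*
$$\omega_*=\frac2{1+2\sqrt{\mu_0+\rho}},\qquad R_*=\frac{\rho-\mu_0+\sqrt{\mu_0+\rho-4\mu_0\rho}}{\mu_0+\rho+\sqrt{\mu_0+\rho}}.$$
*When $\mu_0>\frac14$ and $R_{\mu_0}<R_*$, the minimum is $R_{\mu_0}$, attained at $\omega_{\mu_0}$. Otherwise it is $R_*$, attained at $\omega_*$.*

3. *The minimum over $\omega$ and over all positive multiples of $Q$ is $r_0$. It is attained by replacing $Q$ with $\frac{4\mu_0\rho}{\mu_0+\rho}Q$ and taking $\omega=2\sqrt\kappa/(\kappa+\sqrt\kappa+1)$.*

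*Proof.* Put $h=2\omega/(2-\omega)$. Then (2.2) becomes $0<h<\rho^{-1/2}$, and (2.1) becomes

$$H(\lambda,h):=(1+h)\lambda^2-2(1-2h^2\mu)\lambda+1-h=0 .$$

Let $h_\mu=\sqrt{4\mu-1}/(2\mu)$ for $\mu>\frac14$, and $h_\mu=0$ otherwise. For $h\le h_\mu$, both roots have modulus $\sqrt{(1-h)/(1+h)}$, which decreases in $h$. For $h\ge h_\mu$, the larger modulus is

$$\frac{|1-2h^2\mu|+h\sqrt{1-4\mu+4h^2\mu^2}}{1+h}. \tag{3.1}$$

Let $h_*=(\mu_0+\rho)^{-1/2}$. Comparing the values of $|1-2h^2\mu|$ shows that $r(\omega)$ is determined by $\mu_0$ for $h\le h_*$ and by $\rho$ for $h\ge h_*$. For $h\ge\max\{h_*,h_\rho\}$ we have $2h^2\rho>1$, so (3.1) with $\mu=\rho$ is strictly increasing there. At $h=h_*$, the radicand in (3.1) equals $(\mu_0+\rho-4\mu_0\rho)/(\mu_0+\rho)$ for both $\mu=\mu_0$ and $\mu=\rho$.

In case 1 this radicand is nonpositive, so $h_*\le h_{\mu_0}$ and $h_*\le h_\rho$. Hence $r(\omega)$ decreases up to $h_\rho$ and increases afterwards.

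In case 2 we have $h_{\mu_0},h_\rho<h_*$. Thus $r(\omega)$ decreases on $(0,h_{\mu_0}]$ and increases beyond $h_*$. On $(h_{\mu_0},h_*)$ it equals the larger root $\lambda(h)>0$ for $\mu=\mu_0$, and $H_\lambda>0$ at that root. At a stationary point, implicit differentiation gives $\lambda''=-8\mu_0\lambda/H_\lambda<0$. This interval therefore contains no local minimum, and only its endpoints remain. If $\mu_0\le\frac14$, the left endpoint is $h=0$, where $r(\omega)$ tends to one. Substituting $\omega=2h/(2+h)$ gives the stated values.

Finally, $r(\omega)\ge r_0$ for every scaling, by (2.15). The scaling in part 3 makes $1/\mu_0+1/\rho=4$ and $4\rho=\kappa+1$. Part 1 then gives $R_\rho=r_0$. □

To compare with other methods, normalize $P=Q=I$, $x^0=0$ and $y^0=0$. We allow the following operations:

- products with $B$ and $B^T$;
- resolvents $(I+\theta N)^{-1}$ with $\theta>0$;
- evaluations of $F$;
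- solution of uniquely solvable equations $\theta F(z)+\theta'z=u$.

In a *linear-span method*, every vector formed is a linear combination of $b$ or $q$ and the results of earlier operations in the same space. The coefficients may be chosen adaptively. Apart from a fixed number of starting operations, the first $k$ iterations may use at most $k$ products with $B^T$. The method is *explicit* if it never uses the last kind of operation and, with the same proviso, evaluates $F$ at most $k$ times in $k$ iterations.

The *worst-case factor* of a method is

$$\limsup_{k\to\infty}\Big(\sup\frac{e_k}{e_0}\Big)^{1/k},$$

where the supremum runs over all problems, of all dimensions, with the given constants in (1.2).

**Theorem 4.** *Let $r_1=\max\{r_0,\,1-\kappa_A^{-1/2}\}$.*

1. *Every linear-span method has worst-case factor at least $r_0$, even on problems with linear $F$ and $N=0$. Algorithm 1 attains $r_0$ on the whole class (1.1)–(1.2). Its explicit form attains $r_0$ on the problems with affine $F$.*

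2. *Every explicit linear-span method has worst-case factor at least $r_1$ on the whole class. The explicit form of Algorithm 1 attains $r_1$ whenever*
$$\sqrt{\kappa_A}+1/\sqrt{\kappa_B}\ge2, \tag{3.2}$$
*and in particular whenever $\kappa_A\ge4$. Moreover, $r_1=r_0$ if $\kappa_B\ge4$.*

*Proof.* For the upper bounds, choose $Q$ and $\omega$ as in Theorem 3(3), and let $w^0=B^Tx^0-q$. With $r=r_0$, Theorems 1 and 2 give the upper bounds in part 1.

For part 2 take $r=r_1$, so that $\kappa_A\le(1-r)^{-2}$. The inequality $2-\kappa_A^{-1/2}\le\sqrt{\kappa_A}$ always holds, and $1+r_0\le\sqrt{\kappa_A}$ is equivalent to (3.2). Hence $(1+r)^2\le\kappa_A$, and Theorem 2 applies. Also, $r_1=r_0$ is equivalent to $\sqrt{\kappa_B}+1/\sqrt{\kappa_A}\ge2$, which holds if $\kappa_B\ge4$.

For the lower bound in part 1, let $\Lambda$ be diagonal with entries in $[0,1]$. Take $N=0$, $b=0$ and $F(x)=Ax$, where

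$$A=\begin{pmatrix}a_2I&0\\0&a_1I\end{pmatrix},\qquad B=\begin{pmatrix}\sqrt{\beta_1}\,(I-\Lambda)^{1/2}\\ \sqrt{\beta_2}\,\Lambda^{1/2}\end{pmatrix}.$$

Then (1.2) holds, $S:=B^TA^{-1}B=\mu_0(I-\Lambda)+\rho\Lambda$, and $q=-Sy^*$. Let

$$Y_i=\operatorname{span}\{q,Sq,\dots,S^iq\},\qquad X_i=(I-\Lambda)^{1/2}Y_i\times\Lambda^{1/2}Y_i .$$

We have $AX_i\subset X_i$, $BY_i\subset X_i$ and $B^TX_i\subset Y_{i+1}$. By induction, after $j-1$ products with $B^T$ every vector formed lies in $X_{j-1}$ or $Y_{j-1}$. The error in $y$ is therefore $-p(S)y^*$ for a polynomial $p$ of degree at most $j$ with $p(0)=1$.

The next step is the classical argument of [7]. Let $T$ be the Chebyshev polynomial of degree $j$ shifted to $[\mu_0,\rho]$, with $T(\mu_0)=1$. Let $\mu_0<\mu_1<\dots<\mu_j=\rho$ be its extreme points, and let $L_0,\dots,L_j$ be the associated Lagrange polynomials. Both $L_i(0)$ and $T(\mu_i)$ have sign $(-1)^i$, so

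$$\sum_i|L_i(0)|=T(0)=\tfrac12(r_0^{\,j}+r_0^{-j})\le r_0^{-j}.$$

Choose $\Lambda$ so that $S=\operatorname{diag}(\mu_0,\dots,\mu_j)$, and let $y_i^*=|L_i(0)|^{1/2}$. The Cauchy–Schwarz inequality gives

$$1=\sum_iL_i(0)p(\mu_i)\le\|y^*\|\,\|p(S)y^*\| .$$

Since $\|y^*\|^2\le r_0^{-j}$, we obtain $\|p(S)y^*\|\ge r_0^{\,j}\|y^*\|$. Also $e_0\le(1+\sqrt{\beta_2}/a_1)\|y^*\|$. This proves the lower bound $r_0$.

For part 2 we may assume $a_1<a_2$. We use the lower bound of Drori and Taylor [5, Corollary 4], in the form given in [18, Section 5 and Lemma 3.6]. It concerns $a_1$-strongly convex functions with $a_2$-Lipschitz gradient, in unrestricted dimension. Every linear-span method with $j$ gradient evaluations has worst-case relative distance to the minimizer at least $\epsilon_j$, where $\epsilon_j^{1/j}\to1-\kappa_A^{-1/2}$.

Given such a function $f_1$, take

$$f(x_1,x_2)=f_1(x_1)+\tfrac{a_1}2x_2^2,\qquad B^Tx=\sqrt{\beta_1}\,x_2,\qquad b=0,\quad q=0,\quad N=0,$$

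with $x_2$ scalar. The components $x_2$ and $y$ vanish in the solution and in all iterates. An explicit method thus reduces to a linear-span gradient method for $f_1$, and its factor is at least $1-\kappa_A^{-1/2}$. Together with part 1, this gives $r_1$. □

## 4. Numerical examples

The values in this section are evaluated from the formulas above. They are not the output of computer experiments.

**Example 1.** Merely projecting the ISSOR method can fail, even at the optimum parameter. Take $m=n=1$, $F(x)=x$, $P=Q=1$, $B=b=\sqrt\rho$ and $q=0$, and let $N$ be the normal cone of $[0,\infty)$. The solution is $(x^*,y^*)=(0,1)$.

Choose $\omega$ so that $c=4^{-1/3}$, and choose $\rho$ so that

$$\alpha\rho=t:=(1+\sqrt c)^2=1+c+1/c.$$

Then $\rho\approx19.15$ and $\omega=\omega_\rho\approx0.204$. For any bound $\mu_0\in[\frac12,\rho)$ we may take $r=\sqrt c$, so that $d=\tau$.

Suppose that step (c) is dropped and $s^k=0$. With $u^k=\tau Bx^{k+1/2}$, the iteration becomes

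$$y^{k+1}=\max\{0,\,y^k+u^k\},\qquad u^{k+1}=cu^k+t(1-y^{k+1}).$$

The pair $(y^k,u^k)$ has the cycle

$$(0,0)\to(0,t)\to(t,-t/c)\to(0,0).$$

With step (c) restored, Theorem 1 gives convergence from every starting point, with factor $2^{-1/3}\approx0.794$.

**Example 2.** Table 1 lists the parameters of the explicit method for a general nonlinear $F$, with $Q$ scaled as in Theorem 3(3). The last column is the factor of the method of [18] applied to the dual problem, which needs $F^{-1}$ at each step.

Table 1: Parameters and convergence factors.

| $\kappa_A$ | $\kappa_B$ | $\omega$ | $(t_1,t_2)$ | $r_1$ | $1-\kappa^{-1/2}$ |
|---|---|---|---|---|---|
| 4 | 4 | 8/21 | (0, 0) | 0.6000 | 0.7500 |
| 25 | 4 | 20/111 | (0.6, 0) | 0.8182 | 0.9000 |
| 4 | 25 | 20/111 | (0, 0.6) | 0.8182 | 0.9000 |
| 100 | 100 | 200/10101 | (0, 0) | 0.9802 | 0.9900 |
| 100 | 1 | 20/111 | (0.81, 0) | 0.9000 | 0.9000 |

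In the first four rows $r_1=r_0$, the optimal factor for linear systems with exact solves. In the last row the bound on gradient evaluations is the decisive one.

## 5. Conclusion

With suitable correction terms, the ISSOR method keeps its convergence interval and its convergence factor under (1.2) when the leading block is nonlinear and the zero block is replaced by a maximal monotone operator. Its best factor $r_0$ is optimal among linear-span methods. The explicit form attains $r_0$ for affine $F$, and it attains the optimal explicit factor $r_1$ for general $F$ under (3.2).

Two limitations remain. For nonlinear $F$ with $\sqrt{\kappa_A}+1/\sqrt{\kappa_B}<2$, we reach $r_0$ only by solving (2.4) implicitly. Enlarging $a_2$ to $4a_1$ gives an explicit method, but we have not determined the optimal explicit factor in that range. In addition, our cost model allows one evaluation of $F$ per product with $B^T$. When evaluations of $F$ dominate the cost, the nested method of [16] for $N=0$ uses fewer of them for large $\kappa_B$.

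## References

[1] Z.-Z. Bai, B. N. Parlett and Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102** (2005), 1–38.

[2] J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp. **50** (1988), 1–17.

[3] X. Chen, *On preconditioned Uzawa methods and SOR methods for saddle-point problems*, J. Comput. Appl. Math. **100** (1998), 207–224.

[4] C. Dirren, M. Bianchi, P. D. Grontas, J. Lygeros and F. Dörfler, *Contractivity and linear convergence in bilinear saddle-point problems: an operator-theoretic approach*, arXiv:2410.14592.

[5] Y. Drori and A. Taylor, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity **68** (2022), 101590.

[6] G. H. Golub, X. Wu and J.-Y. Yuan, *SOR-like methods for augmented systems*, BIT **41** (2001), 71–85.

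[7] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math. **33** (1979), 181–194.

[8] Q. Hu and J. Zou, *Nonlinear inexact Uzawa algorithms for linear and nonlinear saddle-point problems*, SIAM J. Optim. **16** (2006), 798–825.

[9] D. Kovalev and E. Borodich, *On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms*, arXiv:2411.14601.

[10] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

[11] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. **16** (1979), 964–979.

[12] M. A. Louka and N. M. Missirlis, *A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems*, Numer. Math. **131** (2015), 517–540.

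[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] D. O'Connor and L. Vandenberghe, *On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting*, Math. Program. **179** (2020), 85–108.

[15] A. Sadiev, L. Condat and P. Richtárik, *A unified primal-dual recipe for accelerating three-operator splitting methods*, arXiv:2605.26985.

[16] A. Salim, L. Condat, D. Kovalev and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, Proc. AISTATS 2022; arXiv:2102.11079.

[17] D. K. Salkuyeh, S. Shamsi and A. Sadeghi, *An improved symmetric SOR iterative method for augmented systems*, Tamkang J. Math. **43** (2012), 479–490.

[18] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor, *An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit*, arXiv:2605.22929.

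[19] B. Van Scoy, R. A. Freeman and K. M. Lynch, *The fastest known globally convergent first-order method for minimizing strongly convex functions*, IEEE Control Syst. Lett. **2** (2018), 49–54.

[20] H.-D. Wang and Z.-D. Huang, *On a new SSOR-like method with four parameters for the augmented systems*, East Asian J. Appl. Math. **7** (2017), 82–100.

[21] W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comp. **71** (2002), 479–505.
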